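# Minimax Limits of Reward Normalization in GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) divides each prompt's policy gradient by an estimate of its reward standard deviation $\sigma$. A recent analysis bounds the error of this rule, and of its $\sigma^\alpha$ variants, through a group-size law in $K\sigma^2$. We determine how far such bounds can be improved for the average direction over $N$ prompts. For discrete rewards, bounded scores and $\alpha\in(0,2)$, we find the minimax mean squared error over all adaptive procedures that observe on-policy rewards and scores. The result covers every expected rollout budget, group-size cap and reward spacing, with constants depending only on $\alpha$. For binary rewards and groups of size $K$ with $\log K\ll\log N\ll K$, the risk is asymptotically exactly $\beta_\alpha^2(4K\log N)^{-(2-\alpha)}$, where $\beta_\alpha$ is a Bernstein-type approximation constant. Without a cap, $N$ prompts have the same minimax rate as one prompt at the same total budget, and four rollouts in expectation give an exactly unbiased estimate. Uncapped samplers that preassign group sizes, or extend homogeneous groups to preset limits, lose a logarithmic factor at $\alpha=1$. At every other $\alpha\in(0,2)$, the best such sampler loses only a constant.

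## 1 Introduction

Reinforcement learning with verifiable rewards improves a language model by sampling responses and scoring them automatically. GRPO (Shao et al., 2024) samples $K$ responses per prompt, centers their rewards, and divides by their empirical standard deviation. Its update estimates an average over prompts in which each policy gradient has weight $1/\sigma$.

Anonymous (2026) analyzes this plug-in estimator for the weights $\sigma^{-\alpha}$ and rewards with minimum spacing $\Delta$. That paper bounds the error on one prompt in terms of $K\sigma^2$ and proposes doubling the groups whose empirical variance is small. It also shows that the rollout variance of an $N$-prompt average is $O(1/(NK))$ for $\alpha\le1$. Averaging does not remove the plug-in bias, however. We therefore ask two questions. Can another estimator make the total error as small as this variance? If group sizes may vary, which prompts should receive the extra rollouts?

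We answer both with matching upper and lower bounds, under that paper's assumptions of discrete rewards and bounded scores, for $\alpha\in(0,2)$. Our contributions are as follows.

- We determine the minimax risk for every expected budget, group-size cap and spacing, up to constants depending only on $\alpha$ (Theorem 1). The lower bound allows arbitrary estimators and fully adaptive sampling of rewards and scores.
- For binary rewards and fixed groups with $\log K\ll\log N\ll K$, we find the exact leading constant (Theorem 2). The effective group size is $K\log N$.
- We give an exactly unbiased estimator that uses at most four rollouts in expectation when groups are uncapped (Proposition 1). It abandons homogeneous groups and continues only on mixed ones.
- Without a cap, we determine the risk of preassigned sampling and of samplers that extend homogeneous groups to preset limits (Theorem 3). These classes lose a logarithmic factor precisely at the GRPO exponent $\alpha=1$.

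**Table 1:** Order of the worst-case mean squared error for $\alpha=1$, binary rewards, expected budget $NK$, and $K\ge\max\{2,\log(eN)\}$. Each entry is both an upper and a lower bound.

| Rollouts per prompt | Estimator | Error |
|---|---|---|
| Exactly $K$ | GRPO | $1/K$ |
| At most $K$, chosen adaptively | Best possible | $1/(K\log(eN))$ |
| $K$ on average, preassigned | Best possible | $\log(eN)/(NK)$ |
| $K$ on average, chosen adaptively | Best possible | $1/(NK)$ |

## 2 Related Work

**Finite-group normalization.** Anonymous (2026) is the closest work and supplies our model and target. For binary rewards, Davis & Recht (2025) express expected group updates through Bernstein polynomials, and Bay & Yearick (2026) compute GRPO's attenuation. Zhou et al. (2026) and Gong et al. (2026) optimize the group size at a fixed budget, mainly for the unnormalized estimator. Mohri et al. (2026) use best polynomial approximation to obtain the optimal $\Theta(K^{-2})$ gradient bias for a logarithmic reward. Our criterion is the total error of the normalized aggregate, minimized over estimators and sampling rules.

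**Nonsmooth functionals.** Pairing polynomial approximation with moment-matching priors is the method of Lepski et al. (1999), Cai & Low (2011), Jiao et al. (2015) and Wu & Yang (2016). Logarithmic gains in effective sample size are familiar from that literature, and Cai and Low obtain an exact Bernstein constant for bounded Gaussian means. For a population of coins, Tian et al. (2017) and Vinayak et al. (2019) obtain Wasserstein rates $1/K$ and $1/\sqrt{K\log N}$. These results use nonadaptive samples. We treat adaptive sampling under a budget and a cap, track the reward spacing, and obtain an exact constant in a binomial experiment.

**Adaptive sampling.** DAPO discards homogeneous groups (Yu et al., 2025), while Reinforce-Ada extends them (Xiong et al., 2025). Lee & Valiant (2019) prove adaptive lower bounds for mixtures of coins. Nguyen (2027), building on work of Dewasurendra, separates adaptive from preassigned sampling for convex Lipschitz functions of a conditional mean. Our proof of Theorem 3 shares the idea that a preassigned count is useful only on a limited range of scales. Our estimators draw on inverse sampling (Haldane, 1945), volume-rescaled sampling (Dereziński et al., 2022), and randomized multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015).

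## 3 Problem Setup

Fix the policy parameter. A rollout $Y$ on a prompt $x$ yields a reward $R$ and a score $s=\nabla_\theta\log\pi_\theta(Y\mid x)$.

**Assumption 1 (Bounded score).** *$\|s\|\le1$ almost surely, and $\mathbb Es=0$.*

**Assumption 2 (Discrete rewards).** *$R$ takes values in a subset of $[0,1]$ whose points are at least $\Delta\in(0,1]$ apart.*

Binary rewards correspond to $\Delta=1$. For general bounds $B_s$ and $R_{\max}$, replace $\Delta$ by $\Delta/R_{\max}$ and multiply all risks by $B_s^2R_{\max}^{2-2\alpha}$.

**Target.** Write $g=\mathbb E[Rs]$ and $v=\sigma^2=\operatorname{Var}R$. Set $g_\alpha=\sigma^{-\alpha}g$, with $g_\alpha=0$ if $\sigma=0$. An instance consists of $N$ laws of $(R,s)$ satisfying the assumptions. Its aggregate direction is
$$G_\alpha=\frac1N\sum_{i=1}^Ng_\alpha^i .$$

**Procedures.** A procedure repeatedly selects a prompt and observes a fresh pair $(R,s)$. It may use all earlier observations and private randomness, and it eventually outputs $\widehat G$. It has *budget* $n$ if it draws at most $n$ rollouts in expectation on every instance. It has *cap* $K\in\mathbb N\cup\{\infty\}$ if it never draws more than $K$ rollouts from one prompt. For integers $1\le n\le NK$, define
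$$\mathfrak M(N,n,K)=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \mathbb E\|\widehat G-G_\alpha\|^2 .$$
When $n=NK$, one may as well draw $K$ rollouts from every prompt, so this is the case of fixed groups.

**Scope.** We study the estimation of response-level, on-policy directions. Procedures see rewards and scores but do not inspect response text. In every hard instance the score is a fair sign. Such an instance is realized at $\theta=0$ by a first token $S=\pm1$ with probability proportional to $e^{\theta S}$, followed by tokens whose conditional law does not depend on $\theta$.

Throughout, $a=\alpha/2$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\alpha$.

## 4 Minimax Accuracy and the Group-Size Law

### 4.1 Minimax risk for general discrete rewards

The budget and the cap determine a smallest resolvable variance,
$$\tau=\frac1{\bar K\,\min\{\bar K,\ \log(en/\bar K)\}},\qquad \bar K=\min\{K,n\}. \tag{1}$$

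**Theorem 1 (Minimax risk).** *Under Assumptions 1 and 2, for all $N$, $K$, $\Delta$ and $1\le n\le NK$,*
$$\mathfrak M(N,n,K)\asymp\begin{cases}\dfrac{\tau^{2-\alpha}}{\max\{\tau,\Delta^2\}}+\dfrac1{n\max\{\Delta^2,1/n\}^{\alpha}},&0<\alpha<1,\\[3mm]\dfrac{\min\{\tau,\Delta^2\}^{2-\alpha}}{\Delta^2},&1\le\alpha<2.\end{cases}$$
*In particular, binary rewards give $\mathfrak M(N,n,K)\asymp n^{-1}+\tau^{2-\alpha}$.*

Appendix B contains the proof. Three special cases show how far the earlier bounds can be improved.

*One prompt.* If $N=1$, $n=K\ge\Delta^{-2}$ and $\alpha\ge1$, the risk is of order $K^{-(2-\alpha)}\Delta^{-2}$. This matches the worst case of Theorem 1 and Proposition 2 of Anonymous (2026), including the dependence on $\Delta$.

*Fixed groups.* If $n=NK$, then $\tau^{-1}=K\min\{K,\log(eN)\}$. The resolution parameter $K\sigma^2$ can be enlarged by the factor $\min\{K,\log(eN)\}$ and no further.

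*No cap.* If $K=\infty$, then $\tau=1/n$ and the rate does not depend on $N$. Estimating the average of $N$ unrelated directions is no harder, up to constants, than spending the whole budget on one.

### 4.2 Exact risk for binary rewards

Put $\gamma=2-\alpha$ and define
$$\beta_\alpha=\lim_{D\to\infty}D^{\gamma}\inf_{\deg P\le D,\ P(0)=0}\ \max_{|y|\le1}\big||y|^\gamma-P(y)\big| .$$
Appendix C shows that the limit exists. It lies between Bernstein's constant for $|y|^\gamma$ and twice that constant, so $0.28<\beta_1<0.57$. The constraint $P(0)=0$ arises because a prompt with no observed success does not reveal the sign of its gradient.

**Theorem 2 (Exact group-size law).** *Let rewards be binary, let Assumption 1 hold, and fix $\alpha\in(0,2)$. If $K,N\to\infty$ with $\log K=o(\log N)$ and $\log N=o(K)$, then*
$$\mathfrak M(N,NK,K)=(1+o(1))\,\frac{\beta_\alpha^2}{(4K\log N)^{2-\alpha}} .$$

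The proof is in Appendix C.

The plug-in estimator does not gain the logarithm. Theorem 3 of Anonymous (2026) gives its mean as $\phi g_\alpha$, where $\phi=\mathbb E[(\hat p(1-\hat p))^{1-a}]/(p(1-p))^{1-a}$ and $K\hat p\sim\operatorname{Bin}(K,p)$. Since $\hat p^{1-a}\le K^a\hat p$, we have $\phi\le2(Kp)^a\le1/2$ at $p=4^{-1/a}/K$. Let every prompt have this success probability, with $s=1$ on every success. Then $g_\alpha\ge p^{1-a}$, and the squared bias is $\gtrsim K^{-(2-\alpha)}$ for every $N$.

## 5 Adaptive versus Preassigned Sampling

### 5.1 Unbiased normalization with four rollouts

A *trial* draws two rollouts $(R,s)$ and $(R',s')$ and *accepts* with probability $(R-R')^2$. Its *mark* is
$$Z=\frac{s-s'}{2(R-R')}\ \text{ if it accepts},\qquad Z=0\ \text{ otherwise}.$$

> **Algorithm 1: Screen, then normalize**
> 1. Run one trial, with mark $Z$. If it rejects, return $X=0$.
> 2. Run further trials until one accepts. Let $T\ge1$ be their number.
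> 3. Return $X=2^aZ\prod_{j=1}^{T-1}(1+a/j)$.

**Proposition 1 (Unbiased normalization).** *Under Assumptions 1 and 2, for $\alpha\in(0,2)$, Algorithm 1 uses at most four rollouts in expectation and $\mathbb EX=g_\alpha$. If $\sigma>0$, then*
$$\mathbb E\|X\|^2\le6\sigma^{-2\alpha}\min\{1,\sigma^2/\Delta^2\}.$$
*For $\alpha\le1$ this is at most $6\Delta^{-2\alpha}$.*

Step 2 costs $1/\sigma^2$ rollouts on average but is reached with probability $2\sigma^2$. Occasional long runs are unavoidable: Theorem 1 gives the price of capping them.

Proposition 4 of Anonymous (2026) proves stationarity for an attenuated finite-group direction. Algorithm 1 gives it for the population direction.

**Corollary 1 (Population stationarity).** *Let rewards be binary and $\alpha\in(0,1]$. Suppose that at every $\theta$, Assumption 1 holds, $\|\nabla_\theta s\|_{\rm op}\le B_h$, and all prompts have $\sigma>0$. Let $\theta_{t+1}=\theta_t+\eta X_t$, where $\eta>0$ and $X_t$ is the output of Algorithm 1 on a uniformly random prompt. Then*
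$$\frac1M\sum_{t<M}\mathbb E\|G_\alpha(\theta_t)\|^2\le\frac{\pi}{\eta M}+3(2+B_h)\eta .$$

Both statements are proved in Appendix A.

### 5.2 The cost of extending homogeneous groups

A procedure is *preassigned* if it chooses all group sizes, possibly at random, before sampling. Let $\mathfrak M_{\rm pre}(N,n)$ be the minimax risk of preassigned procedures with budget $n$ and no cap.

A procedure is *stop-early* if it chooses limits $K_1,\dots,K_N$ before sampling, never exceeds them, and reaches $K_i$ whenever the observed rewards of prompt $i$ are all equal. The doubling sampler of Anonymous (2026) is stop-early, even with random prompt-dependent limits and any final estimator. The instance with constant rewards forces $\sum_i\mathbb EK_i\le n$. A stop-early procedure can therefore be simulated by a preassigned one with the same budget. Since preassigned procedures are themselves stop-early, the two classes have the same minimax risk.

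**Theorem 3 (Adaptivity gap).** *Under Assumptions 1 and 2, with $\Lambda=\log(e+\min\{N,n\Delta^2\})$,*
$$\frac{\mathfrak M_{\rm pre}(N,n)}{\mathfrak M(N,n,\infty)}\asymp\begin{cases}\Lambda,&\alpha=1,\\ 1,&\alpha\in(0,2)\setminus\{1\}.\end{cases}$$

The proof is in Appendix D. At $\alpha=1$, about $\Lambda$ dyadic variance scales are equally hard. A preassigned procedure must reserve rollouts for all of them, whereas screening spends only on the scales that are present. This is a worst-case comparison, and doubling may still save rollouts on particular instances.

## 6 Conclusion

We determined the minimax error of aggregate reward normalization for discrete rewards, bounded scores and $\alpha\in(0,2)$. With groups of size $K$, additional prompts improve the resolvable variance only logarithmically. Without a cap, the single-prompt rate is attainable at the same expected budget, and at $\alpha=1$ stop-early samplers miss it by a logarithmic factor. We report no experiments, and the latency of rare long runs may matter in practice. The exact constant outside the regime of Theorem 2 is left open.

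## AI Use Statement

An AI system developed and wrote this paper. The proofs have not been machine-checked.

## A Proofs of Proposition 1 and Corollary 1

The appendices use the notation
$$u=2v,\qquad q=1-u,\qquad h(v)=\min\{1,v/\Delta^2\},\qquad c_j=\frac{\Gamma(j+a)}{\Gamma(a)\,j!}\lesssim(j+1)^{a-1}.$$
The binomial series gives $u^{-a}=\sum_{j\ge0}c_jq^j$. The variance of a vector means the trace of its covariance.

**Lemma 1 (Trials).** *A trial accepts with probability $u$. Its mark satisfies $\mathbb EZ=g$ and $\mathbb E\|Z\|^2\le2h(v)$. Moreover $\|g\|^2\le2u\,h(v)$.*

*Proof.* We have $\mathbb E(R-R')^2=2v$ and $\mathbb EZ=\frac12\mathbb E[(R-R')(s-s')]=g$. By Assumptions 1 and 2,
$$\mathbb E\|Z\|^2=\tfrac14\mathbb E\big[\|s-s'\|^2\mathbf 1\{R\ne R'\}\big]\le\Pr(R\neq R')\le\min\{1,2v/\Delta^2\}.$$
Since $Z=0$ on rejection, Cauchy–Schwarz gives $\|g\|^2\le u\,\mathbb E\|Z\|^2$. ∎

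If $v=0$, every trial rejects and our estimators return the correct value $0$. We therefore take $v>0$ in the upper bounds.

*Proof of Proposition 1.* The expected number of rollouts is $2+u\cdot2/u=4$. The product in Step 3 equals
$$\sum_{j<T}c_j=\frac{\Gamma(T+a)}{\Gamma(T)\Gamma(1+a)}\le\frac{T^a}{\Gamma(1+a)},$$
where the inequality is log-convexity of $\Gamma$. Its mean is $\sum_jc_j\Pr(T>j)=u^{-a}$. We may regard $T$ as independent of $Z$, so $\mathbb EX=2^agu^{-a}=g_\alpha$.

Next, $\mathbb ET^{2a}\le(\mathbb ET^2)^a\le(2/u^2)^a$ and $\Gamma(1+a)>0.88$. Hence $\mathbb E\|X\|^2\le3v^{-\alpha}\,\mathbb E\|Z\|^2\le6v^{-\alpha}h(v)$. For $\alpha\le1$, use $h(v)\le(v/\Delta^2)^\alpha$. ∎

*Proof of Corollary 1.* Let $p^i$ be the success probabilities and $J=N^{-1}\sum_i\int_0^{p^i}(t(1-t))^{-a}dt$. Then $\nabla J=G_\alpha$ and $0\le J\le\pi$.

As in Appendix C of Anonymous (2026), $\nabla p=\mathbb E[(R-p)s]$ and $\nabla^2p=\mathbb E[(R-p)(\nabla s+ss^\top)]$. Thus $\|\nabla p\|\le2v$ and $\|\nabla^2p\|\le2v(1+B_h)$. Each prompt's objective has Hessian norm at most $v^{1-a}(2+2B_h+4a)\le2+B_h$. Proposition 1 now gives
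$$\mathbb EJ(\theta_{t+1})\ge\mathbb EJ(\theta_t)+\eta\,\mathbb E\|G_\alpha(\theta_t)\|^2-3(2+B_h)\eta^2 .$$
Sum over $t$. ∎

## B Proof of Theorem 1

Define $S(v)=v^{1-\alpha}h(v)$ for $v>0$. Lemma 1 gives $\|g_\alpha\|^2\le4S(v)$. Also,
$$r^{-1}S(v)\le S(rv)\le r^2S(v)\qquad(r\ge1). \tag{2}$$

**Theorem 1 (Restated).** *For $\alpha\in(0,2)$, $\mathfrak M(N,n,K)\asymp\Psi:=\Psi_1+\Psi_2$, where*
$$\Psi_1=\sup_{0<v\le1}\frac{S(v)}{1+nv},\qquad\Psi_2=\sup_{0<v\le\tau}S(v).$$

This is equivalent to the earlier formula. Since $\tau\ge1/n$, the range $v\le1/n$ contributes at most $\Psi_2$ to $\Psi_1$. If $\alpha\ge1$, then $S(v)/v$ is nonincreasing, so $\Psi_1\le\Psi_2=S(\min\{\tau,\Delta^2\})$. If $\alpha<1$, then $\Psi_2=S(\tau)$, and $S(v)/v$ is maximized over $[1/n,1]$ at $\max\{\Delta^2,1/n\}$.

### B.1 A capped normalizer

**Lemma 2.** *Let $1\le k\le m$ and $0\le L\le m$ be integers, and put $\tau_0=1/(m(L+1))$. Given a coin of unknown bias $u\in(0,1/2]$, there is a statistic $W$ using at most $2m$ flips, and at most $k+2/u$ in expectation, such that*
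$$|\mathbb EW-u^{-a}|\le u^{-a}\min\{1,(\tau_0/u)^{1-a}\}, \tag{3}$$
$$\mathbb EW^2\lesssim\bar u^{-\alpha}+\Xi,\qquad\operatorname{Var}W\lesssim\frac{\bar u^{-\alpha-1}}k+\Xi. \tag{4}$$
*Here $\bar u=\max\{u,1/m\}$ and $\Xi=36^Lm^\alpha e^{-mu/2}$.*

*Proof.* We take $W=W_0+W_1$, a truncated series plus a correction for its tail.

*Truncated series.* Flip $k$ times, and continue until a head has appeared or $m$ flips have been made. Set $U_0=1$. For $1\le j<m$, consider the first $\max\{1,\lfloor k/j\rfloor\}$ consecutive disjoint blocks of $j$ flips. Let $U_j$ be the fraction containing no head. The observed flips determine every $U_j$, and
$$\mathbb EU_j=q^j,\qquad\mathbb EU_j^2\le q^j,\qquad\operatorname{Var}U_j\le2jq^j/k .$$
Put $W_0=\sum_{j<m}c_jU_j$. Minkowski's inequality gives
$$(\mathbb EW_0^2)^{1/2}\le\sum_{j<m}c_je^{-uj/2}\lesssim\bar u^{-a},\qquad(\operatorname{Var}W_0)^{1/2}\le\sum_{j<m}c_j\sqrt{\frac{2j}k}\,e^{-uj/2}\lesssim\frac{\bar u^{-a-1/2}}{\sqrt k}.$$

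*Correction.* Let $\eta_j=\binom Ljm^j/j!$ and $H(u)=\sum_{j\le L}\eta_j(-u)^j$. This is the Laguerre polynomial of degree $L$ evaluated at $mu$, so $|H(u)|\le e^{mu/2}$ for $u\ge0$ (Szegő, 1975, (7.21.3)). With $\kappa=\sin(\pi a)/\pi$, define
$$d_j=\kappa\int_0^\infty\frac{t^{-a}}{(1+t)^m}\,\frac{\sum_{i\ge0}\eta_{j+1+i}\,t^i}{H(-t)}\,dt\qquad(0\le j<L).$$
If the first $m$ flips are all tails, flip $m$ more times, let $Y$ count the heads, and put
$$W_1=\sum_{j<L}(-1)^jd_j\binom Yj\Big/\binom mj .$$
Otherwise put $W_1=0$. The expected number of flips is at most $k+1/u+mq^m\le k+2/u$.

*Bias.* The beta integral gives
$$c_j=\kappa\int_0^\infty\frac{t^{-a}\,dt}{(1+t)^{j+1}},\qquad u^{-a}=\kappa\int_0^\infty\frac{t^{-a}\,dt}{u+t}.$$
We also have $\mathbb E\binom Yj=\binom mju^j$ and
$$\frac{H(-t)-H(u)}{t+u}=\sum_{j<L}(-u)^j\sum_{i\ge0}\eta_{j+1+i}\,t^i .$$
Writing $z=q/(1+t)$, we obtain
$$\mathbb EW_0=\kappa\int_0^\infty\frac{t^{-a}(1-z^m)}{u+t}\,dt,\qquad\mathbb EW_1=\kappa\int_0^\infty\frac{t^{-a}z^m}{u+t}\Big(1-\frac{H(u)}{H(-t)}\Big)dt .$$
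Therefore
$$u^{-a}-\mathbb EW=q^mH(u)\,\kappa\int_0^\infty\frac{t^{-a}\,dt}{(u+t)(1+t)^mH(-t)} .$$
Here $|q^mH(u)|\le1$ and $(1+t)^mH(-t)\ge1+t/\tau_0$. Bounding the latter below by $1$ gives the bound $u^{-a}$. Bounding $u+t$ below by $u$ instead gives $\tau_0^{1-a}/u$. This proves (3).

*Size of the correction.* Since $\eta_{j+1+i}\le\eta_{j+1}\eta_i$, we have $0\le d_j\le\eta_{j+1}c_{m-1}$. Using $\binom Yj/\binom mj\le(Y/m)^j$ and $Y^j/j!\le5^je^{Y/5}$,
$$|W_1|\lesssim m^a\sum_{j<L}\binom L{j+1}\frac{Y^j}{j!}\le m^a6^Le^{Y/5}.$$
As $e^{2/5}<3/2$, we have $\mathbb Ee^{2Y/5}\le e^{mu/2}$. The correction is used with probability $q^m\le e^{-mu}$, so $\mathbb EW_1^2\lesssim\Xi$. This proves (4). ∎

### B.2 Upper bound

If $\bar K<8$, then $\tau\asymp1$, and by (2) the output $0$ has risk $\lesssim\Psi_2$. Otherwise set
$$m=\lfloor\bar K/6\rfloor,\qquad L=\min\{m,\lfloor\log_{144}(n/m)\rfloor\},$$
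$$k=\min\big\{m,\max\{1,\lfloor n/(8N)\rfloor\}\big\},\qquad\rho=\min\{1,n/(8N)\}.$$
Then $\tau_0\asymp\tau$. Since $n\le N\bar K\le12Nm$, we also have $n/16\le Nk\rho\le n/8$.

Include each prompt independently with probability $\rho$. On an included prompt, run $k$ trials, with mean mark $\bar Z$. If all reject, set $X=0$. Otherwise compute $W$ from the acceptance indicators of fresh trials, and set $X=2^a\bar ZW$. Output
$$\widehat G=\frac1{N\rho}\sum_{i\text{ included}}X^i .$$
An included prompt uses at most $2(k+2m)\le K$ rollouts. In expectation it uses at most $2k+2\min\{1,ku\}(k+2/u)\le8k$. Both the cap and the budget hold.

*Bias.* In law, $X=2^a\bar ZW$ with independent factors. Since $S(v)/v^{2-\alpha}$ is nonincreasing, (2) and (3) give
$$\|\mathbb EX-g_\alpha\|^2\le4S(v)\min\{1,(\tau_0/v)^{2-\alpha}\}\le4\sup_{v'\le\tau_0}S(v')\lesssim\Psi_2. \tag{5}$$

*Variance.* By Lemma 1 and (4),
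$$\operatorname{Var}X=2^\alpha\big(\operatorname{Var}\bar Z\cdot\mathbb EW^2+\|g\|^2\operatorname{Var}W\big)\lesssim\frac{h(v)}k\big(\bar u^{-\alpha}+(1+ku)\Xi\big).$$
Because $1/n\le\bar u\le1$, we have $h(v)\bar u^{-\alpha}\le S(\bar u)/\bar u\le2n\Psi_1$. For the other term, use $k\le m$, $h(v)\le(1+mu)h(1/m)$ and (2):
$$h(v)(1+ku)\Xi\lesssim36^LmS(1/m)\le36^L(L+1)^2mS(\tau_0)\le144^LmS(\tau_0)\lesssim n\Psi_2 .$$
Thus $\operatorname{Var}X\lesssim n\Psi/k$. Also $\|\mathbb EX\|^2\le16S(v)\le32n\Psi_1$ and $\rho^{-1}-1\le8N/n$. Consequently
$$\operatorname{Var}\widehat G=\frac1{N^2}\sum_i\Big(\frac{\operatorname{Var}X^i}\rho+(\rho^{-1}-1)\|\mathbb EX^i\|^2\Big)\lesssim\Psi. \tag{6}$$
Equations (5) and (6) prove the upper bound.

### B.3 Lower bound

**Lemma 3 (Two priors).** *Suppose that, under two priors on instances, the scalar $G_\alpha$ has means $\vartheta>0$ apart and variances at most $\vartheta^2/128$. If the two laws of a procedure's transcript are within total variation $1/2$, then its worst-case risk is at least $\vartheta^2/128$.*

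*Proof.* Consider the test that selects the prior mean nearest to $\widehat G$. Under one of the priors it errs with probability at least $1/4$, and on that event $\widehat G$ is at least $\vartheta/2$ from the prior mean. By Chebyshev's inequality, $G_\alpha$ is within $\vartheta/4$ of that mean with probability at least $7/8$. So $|\widehat G-G_\alpha|\ge\vartheta/4$ with probability at least $1/8$. ∎

**A hard family.** Fix a scale $v\in(0,1/16]$. Put $\zeta=\max\{\Delta,2\sqrt v\}$ if $\Delta\le1/2$, and $\zeta=1$ otherwise. The set $\{0,\zeta,1\}$ is $\Delta$-separated.

Under $P_0$, the score is a fair sign. Given $s=1$, the reward is $\zeta$ with probability $2v/\zeta^2$. In all other cases it is $0$. Both the gradient and the mean reward equal $v/\zeta\le1/8$, and the variance is $v_0=v(1-v/\zeta^2)\in[3v/4,v]$.

Under $P_x$, flip a coin of bias $x$. On heads, return $R=1$ and a fair sign $s$. On tails, sample from $P_0$. The gradient is $(1-x)v/\zeta$ and the variance is $(1-x)(v_0+x(1-v/\zeta)^2)$. The normalized direction is therefore
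$$F(x)=A(1-x)^{1-a}(1+x/\lambda)^{-a},\qquad A=\frac v{\zeta v_0^a},\qquad\lambda=\frac{v_0}{(1-v/\zeta)^2}\in[v/2,2v]. \tag{7}$$
Since $\zeta^2\le4\max\{v,\Delta^2\}$, we have $A^2\ge S(v)/4$. Observations depend on $x$ only through the coin flips.

**The term $\Psi_1$.** Let all prompts have law $P_{x_0}$, or let all have law $P_{x_1}$, where
$$x_0=v,\qquad x_1=v+\frac v{2\sqrt{1+nv}} .$$
The KL divergence per flip is at most $(x_1-x_0)^2/(x_1(1-x_1))\le v/(2(1+nv))$. By the chain rule and the budget, the transcripts have KL divergence at most $1/2$. Pinsker's inequality bounds their total variation by $1/2$.

On $[v,2v]$, (7) gives $-F'\gtrsim A/v$. Lemma 3 yields risk $\gtrsim S(v)/(1+nv)$. By (2), this extends to $v\in(1/16,1]$.

**The term $\Psi_2$.** Let $C_0$ be a large constant depending on $\alpha$. If $n\le C_0\bar K$, then $\tau\le C_0/n$ and $\Psi_2\lesssim\Psi_1$. Otherwise $\bar K=K$ and $N\ge n/K>C_0$. By (2), it suffices to prove risk $\gtrsim S(v)$ for $v\le c\tau$, where $c$ is a small constant. Set
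$$L=\min\{K,\lceil2\log(n/K)\rceil\},\qquad b=\frac L{e^2K}.$$
Then $L^2\lambda/b\lesssim v/\tau\le c$, and in particular $\lambda\le b$.

Suppose a polynomial $Q$ of degree at most $L$ approximates $F$ on $[0,b]$ within $\varepsilon A$, with $\varepsilon\le1$. Markov's inequality $\|Q'\|_\infty\le2L^2\|Q\|_\infty/b$ gives
$$(1-2^{-a})A\le F(0)-F(\lambda)\le2\varepsilon A+4AL^2\lambda/b .$$
For small $c$, this forces $\varepsilon\ge(1-2^{-a})/4$.

By the Hahn–Banach and Riesz theorems, some signed measure on $[0,b]$ of norm one annihilates these polynomials and integrates $F$ to at least $(1-2^{-a})A/4$. Doubling its positive and negative parts gives probability measures $\nu_1,\nu_0$ with equal moments through order $L$ and
$$\int F\,d\nu_1-\int F\,d\nu_0\ge(1-2^{-a})A/2 .$$
Under prior $j$, draw the prompt parameters $x^i$ independently from $\nu_j$. Then $\operatorname{Var}G_\alpha\le A^2/N$, which meets the condition of Lemma 3 when $C_0$ is large.

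*Candidate coupling.* Generate an infinite flip sequence for each prompt in two stages. Each flip is a *candidate* with probability $b$. A candidate is a head with probability $x^i/b$, and all other flips are tails. By moment matching, the outcomes of a prompt's first $L$ candidates have the same joint law under both priors. Couple these outcomes, the candidate positions, and all auxiliary randomness. The transcripts then agree unless the procedure reaches the $(L+1)$st candidate of some prompt.

If $L=K$, this is impossible. Otherwise it requires a drawn flip that is a candidate and is followed by at least $L$ candidates in the next $K$ positions of its sequence. Whether a position is drawn is independent of the candidate indicators at that and later positions of the sequence. A union bound and the budget give probability at most
$$nb\binom KLb^L\le nb\Big(\frac{eKb}L\Big)^L=\frac nK\,Le^{-L-2}\le e^{-2}.$$
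The last step uses $n/K\le e^{L/2}$ and $Le^{-L/2}\le1$. Lemma 3 now gives risk $\gtrsim A^2\gtrsim S(v)$. ∎

## C Proof of Theorem 2

**Theorem 2 (Restated).** *For binary rewards and $\gamma=2-\alpha\in(0,2)$, if $K,N\to\infty$ with $\log K=o(\log N)$ and $\log N=o(K)$, then $\mathfrak M(N,NK,K)\sim\beta_\alpha^2(4K\log N)^{-\gamma}$.*

### C.1 Two approximation lemmas

A *weight* is a continuous function $w:[0,1]\to(0,\infty)$ with $w(0)=1$. Define
$$e_d(w)=\min_{\deg P\le d,\ P(0)=0}\ \max_{0\le x\le1}w(x)\,|x^{\gamma/2}-P(x)| .$$

**Lemma 4.** *The limit $\beta_\alpha$ exists in $(0,\infty)$, and $(2d)^\gamma e_d(w)\to\beta_\alpha$ for every weight $w$.*

*Proof.* By symmetrization and the substitution $x=y^2$, $e_d(1)$ is the constrained error in the definition of $\beta_\alpha$ at degrees $2d$ and $2d+1$. It lies between the unconstrained error and twice that error, since we may subtract $P(0)$. Bernstein (1938) proved that $D^\gamma$ times the unconstrained degree-$D$ error has a positive finite limit, which is $0.2801\ldots$ for $\gamma=1$. Hence $d^\gamma e_d(w)$ is bounded above and away from zero.

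It remains to show, for any two weights $w,w'$, that
$$\limsup_D D^\gamma e_D(w')\le\liminf_d d^\gamma e_d(w). \tag{8}$$
We use the classical device of rescaling and periodizing. Fix $\varepsilon>0$. Choose a smooth even cutoff $\chi:\mathbb R\to[0,1]$ equal to $1$ near $0$. Take its support in $(-1,1)$ and so small that, on it, $w'(\sin^2t)\le(1+\varepsilon)w(\sin^2(t/r))$ for all $r\ge1$. Constants below may depend on $\varepsilon,\chi,w,w'$.

For $d\ge D$, let $r=d/D$ and let $P$ attain $e_d(w)$. Put
$$T(t)=r^\gamma P(\sin^2(t/r)),\qquad f_r(t)=|r\sin(t/r)|^\gamma .$$
Then $T$ is a finite sum of cosines with frequencies at most $2D$, and $T(0)=0$. On all of $\mathbb R$,
$$|f_r(t)-T(t)|\le\frac{r^\gamma e_d(w)}{w(\sin^2(t/r))}.$$
In particular $|T(t)|\lesssim1+t^2$, uniformly in $d$ and $D$. On $[-\pi/2,\pi/2]$, write
$$|\sin t|^\gamma=\chi(f_r-T)+\chi T+\psi,\qquad\psi=|\sin t|^\gamma-\chi f_r .$$

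Near zero, $\psi$ is $|t|^{\gamma+2}$ times a smooth function whose derivatives are bounded uniformly in $r\ge1$. Its $\pi$-periodic extension therefore has uniformly bounded second derivative. By Jackson's theorem, it is within $O(D^{-2})$ of a cosine polynomial in $2t$ of degree at most $D$.

Define $\chi_D$ by $\widehat{\chi_D}(\xi)=\widehat\chi(\xi)\,\chi(\xi/(2\varepsilon D))$. Since $\widehat\chi$ is a Schwartz function, $|\chi(t)-\chi_D(t)|\lesssim D^{-2}(1+t^2)^{-2}$. The Fourier transform of $\chi_DT$ is supported in $|\xi|\le2(1+\varepsilon)D$. By Poisson summation, $\sum_{j\in\mathbb Z}(\chi_DT)(t+j\pi)$ is a cosine polynomial in $2t$ of degree at most $(1+\varepsilon)D$. On $[-\pi/2,\pi/2]$ it differs from $\chi T$ by $O(D^{-2})$.

The sum of the two cosine polynomials is a polynomial in $\sin^2t$ of degree at most $(1+\varepsilon)D$. Its value at zero is $O(D^{-2})$. Subtracting that value gives
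$$e_{\lfloor(1+\varepsilon)D\rfloor}(w')\le(1+\varepsilon)(d/D)^\gamma e_d(w)+O(D^{-2}).$$
Multiply by $D^\gamma$ and take the lower limit in $d$. Then let $D\to\infty$ and $\varepsilon\to0$. Since $\gamma<2$ and $e_D(w')$ is nonincreasing in $D$, this proves (8). ∎

For $m$ flips, write $b_k(x)=\binom mkx^k(1-x)^{m-k}$ and
$$\mu_j=\prod_{i=1}^j\frac{m+1-i}{m+1+i}\qquad(0\le j\le m).$$
These numbers decrease in $j$. If $j\to\infty$ and $j=o(m)$, then $\log(1/\mu_j)=(1+o(1))j^2/m$.

**Lemma 5.** *Let $d\le m$.*

*(a) Every polynomial $Q$ of degree at most $d$ equals $\sum_ky_kb_k$ for coefficients with $\sum_ky_k^2\le(m+1)\max_{[0,1]}Q^2/\mu_d$.*

*(b) If a signed measure $\nu$ on $[0,1]$ annihilates all polynomials of degree at most $d$, then $\sum_k(\int b_k\,d\nu)^2\le(m+1)\mu_d\|\nu\|^2$.*

*Proof.* Let $\varphi_j$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $\varphi_j^2\le2j+1$. The diagonalization of the Bernstein–Durrmeyer operator (Derriennic, 1981) states that
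$$(m+1)\sum_{k=0}^mb_k(x)b_k(y)=\sum_{j=0}^m\mu_j\varphi_j(x)\varphi_j(y).$$
For (a), write $Q=\sum_{j\le d}Q_j\varphi_j$ and take $y_k=(m+1)\int b_k\sum_jQ_j\varphi_j/\mu_j$. The identity gives $\sum_ky_kb_k=Q$ and $\sum_ky_k^2=(m+1)\sum_jQ_j^2/\mu_j$. For (b), integrate the identity against $\nu\otimes\nu$ and use $\sum_{j\le m}(2j+1)=(m+1)^2$. ∎

### C.2 Upper bound

Fix $\varepsilon\in(0,1)$ and let $d=\lfloor\frac{1-\varepsilon}2\sqrt{K\log N}\rfloor$. For success probability $p$, we have $g=\mathbb E[Rs]=-\mathbb E[(1-R)s]$. Thus
$$\|g\|\le\min\{p,1-p\}=v\,w(4v),\qquad w(x)=\frac2{1+\sqrt{1-x}} .$$
Let $P$ attain $e_d(w)$, and set $Q(p)=2^{-\gamma}P(4v)/v$ with $v=p(1-p)$. This is a polynomial in $p$ of degree at most $2d$. Markov's inequality gives $|Q|\lesssim d^2$ on $[0,1]$. By construction,
$$\|gQ(p)-g_\alpha\|\le2^{-\gamma}e_d(w)=(1+o(1))\beta_\alpha(4d)^{-\gamma}.$$

Apply Lemma 5(a) with $m=K-2$ and degree $2d$. On each prompt, compute $\frac12(R_1-R_2)(s_1-s_2)\,y_k$, where $k$ counts successes among the other $K-2$ rollouts. This statistic has mean $gQ(p)$. Its squared norm is at most
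$$K^{O(1)}/\mu_{2d}=N^{(1-\varepsilon)^2+o(1)}.$$
The average over prompts has variance at most $N^{-\varepsilon+o(1)}$, which is smaller than every power of $1/K$. Its risk is therefore at most $(1+o(1))\beta_\alpha^2(4(1-\varepsilon)^2K\log N)^{-\gamma}$. Let $\varepsilon\to0$.

### C.3 Lower bound

A prompt of type $(x,\xi)\in[0,1]\times\{\pm1\}$ has a fair sign as its score. Its reward is $\operatorname{Bernoulli}(x)$ if $s=\xi$, and zero otherwise. Its normalized direction is $\xi f(x)$, where
$$f(x)=2^{-\gamma/2}\,\tilde w(x)\,x^{\gamma/2}\le2,\qquad\tilde w(x)=(1-x/2)^{-a}.$$

Fix $\varepsilon\in(0,1)$ and put $m=\lceil(1+\varepsilon)K/2\rceil$. Consider the experiment that supplies, for each prompt, $m$ rewards conditional on each sign. It can simulate the actual data unless a sign occurs more than $m$ times in some group. By Hoeffding's inequality, this has probability at most $2Ne^{-\varepsilon^2K/2}=o(1)$. In the new experiment, a sufficient statistic for a prompt is its success count $k\sim\operatorname{Bin}(m,x)$, together with $\xi$ if $k\ge1$.

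*Approximation error.* Let $d=\lceil(1+\varepsilon)\sqrt{m\log N}\rceil$. Let $E$ be the uniform distance on $[0,1]$ from $f$ to $\operatorname{span}\{x,\dots,x^d\}$. A minimizer $P$ satisfies $|P|\le4$. The Taylor polynomial $\Theta$ of $1/\tilde w$ of degree $\lceil\sqrt d\rceil$ has error at most $2^{-\sqrt d}$ on $[0,1]$. Using $2^{\gamma/2}\Theta P$ as an approximant gives
$$e_{d+\lceil\sqrt d\rceil}(\tilde w)\le2^{\gamma/2}E+O(2^{-\sqrt d}).$$
By Lemma 4,
$$E^2\ge(1-o(1))\beta_\alpha^2(8d^2)^{-\gamma}=(1-o(1))\beta_\alpha^2\big(4(1+\varepsilon)^3K\log N\big)^{-\gamma}. \tag{9}$$

*Priors.* By duality, some signed measure $\nu$ with $\|\nu\|=1$ annihilates $x,\dots,x^d$ and has $\int f\,d\nu=E$. Define priors $\Pi_\pm$, independently across prompts, as follows. With probability $1-\varepsilon$, draw $x\sim|\nu|$ and set $\xi=\pm(d\nu/d|\nu|)(x)$. With probability $\varepsilon$, draw $x$ and $\xi$ uniformly and independently. Then $G_\alpha$ has mean $\pm(1-\varepsilon)E$ and variance at most $4/N$.

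*Indistinguishability.* The outcome $k=0$ has the same probability under both priors. Each outcome $(k,\xi)$ with $k\ge1$ has probability at least $\varepsilon/(2(m+1))$, and its two probabilities differ by $(1-\varepsilon)|\int b_k\,d\nu|$.

The measure $\nu-\nu([0,1])\delta_0$ has the same integrals against these $b_k$. It has norm at most $2$ and annihilates all polynomials of degree at most $d$. By Lemma 5(b), the $\chi^2$ divergence for one prompt is at most
$$16(m+1)^2\mu_d/\varepsilon=N^{-(1+\varepsilon)^2+o(1)}=o(1/N).$$
So the two laws of the full data are at total variation distance $o(1)$.

*Risk.* For $z=(1-\varepsilon)E$ and every real $y$, $\frac12(y-z)^2+\frac12(y+z)^2\ge z^2$. Integrating against the minimum of the two data laws gives
$$\tfrac12\mathbb E_+(\widehat G-z)^2+\tfrac12\mathbb E_-(\widehat G+z)^2\ge(1-o(1))z^2 .$$
The triangle inequality in $L^2$ then yields $\mathfrak M^{1/2}\ge(1-o(1))z-2/\sqrt N$. The last term is negligible because $\log K=o(\log N)$. Apply (9) and let $\varepsilon\to0$. ∎

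## D Proof of Theorem 3

Here $K=\infty$, so $\tau=1/n$. At $\alpha=1$, we have $\Psi\asymp\min\{1,1/(n\Delta^2)\}$.

**Theorem 3 (Restated).** *$\mathfrak M_{\rm pre}(N,n)\asymp\Lambda\Psi$ for $\alpha=1$, and $\mathfrak M_{\rm pre}(N,n)\asymp\Psi$ for every other $\alpha\in(0,2)$.*

### D.1 Lower bound

Put $N_*=\min\{N,n\Delta^2\}$. Theorem 1 gives the lower bound when $\alpha\ne1$ or $N_*$ is bounded. Assume that $\alpha=1$ and that $N_*$ exceeds a large constant.

Let $\mathcal V$ be the set of $v\in2^{\mathbb Z}$ with $\sqrt{N_*}\le nv\le N_*/100$. Then $|\mathcal V|\asymp\Lambda$, and every $v\in\mathcal V$ is at most $\Delta^2/100$. For every integer $k\ge0$, summing two geometric series gives
$$\sum_{v\in\mathcal V}\frac{\min\{1,k^2v^2\}}v\le4k .$$
For preassigned sizes $K_i$ with $\sum_i\mathbb EK_i\le n$, some $v\in\mathcal V$ therefore satisfies
$$\sum_i\mathbb E\min\{1,K_i^2v^2\}\le4nv/|\mathcal V|. \tag{10}$$

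Use the family (7) at this scale. Draw the prompt parameters independently from
$$\nu_\pm=(\tfrac12\pm\varepsilon)\,\delta_v+(\tfrac12\mp\varepsilon)\,\frac{\delta_0+\delta_{2v}}2,\qquad\varepsilon^2=\frac{|\mathcal V|}{512\,nv}.$$
Since $nv\ge\sqrt{N_*}$, we have $\varepsilon\le1/4$.

Let $B$ and $B'$ be the laws of $k$ flips under $\delta_v$ and $(\delta_0+\delta_{2v})/2$. These two measures have equal means. The candidate coupling with $b=2v$ and $L=1$ gives
$$\operatorname{TV}(B,B')\le\Pr(\operatorname{Bin}(k,2v)\ge2)\le2\min\{1,k^2v^2\}.$$
Bounding KL by $\chi^2$, the divergence between the laws of $k$ flips under $\nu_+$ and $\nu_-$ is at most
$$16\varepsilon^2\sum\frac{(B-B')^2}{B+B'}\le32\varepsilon^2\operatorname{TV}(B,B')\le64\varepsilon^2\min\{1,k^2v^2\}.$$
The sizes are independent of the instance. Conditioning on them and using (10), the transcripts have KL divergence at most $1/2$, and hence total variation at most $1/2$.

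The prior means of $G_1$ differ by $\vartheta=\varepsilon|F(0)-2F(v)+F(2v)|$. With $r=v/\lambda\ge1/2$,
$$\frac{F(0)-2F(v)+F(2v)}A\ge1-\frac2{\sqrt{1+r}}+\frac1{\sqrt{1+2r}}-2v\ge\frac1{20}.$$
Indeed, the expression in $r$ is increasing and exceeds $0.07$ at $r=1/2$. Also $\operatorname{Var}G_1\le A^2/N$ and $N\varepsilon^2\ge100|\mathcal V|/512$, so Lemma 3 applies for large $N_*$. The risk is
$$\gtrsim\varepsilon^2A^2\gtrsim\frac\Lambda{nv}\cdot\frac v{\Delta^2}=\frac\Lambda{n\Delta^2}.$$

### D.2 Upper bound

Put $t_0=\max\{1,\lfloor n/(8N)\rfloor\}$ and $t_{-1}=0$. Use the levels $\ell\ge0$ with $t_\ell=2^\ell t_0\le n$.

A level-$\ell$ sample uses $4t_\ell$ rollouts. It computes $\bar Z$ from $t_\ell$ trials. From another $t_\ell$ trials it computes the statistics $U_j$ of Lemma 2, with $k=m=t_\ell$. It returns
$$X_\ell=2^a\bar Z\sum_{t_{\ell-1}\le j<t_\ell}c_jU_j .$$
For $\ell\ge1$, define
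$$V_\ell=t_\ell S(1/t_\ell)=\min\{t_\ell^\alpha,\ t_\ell^{\alpha-1}/\Delta^2\}\le2n\Psi_1,\qquad\Sigma=\sum_{\ell\ge1}\sqrt{V_\ell}.$$
Run level $\ell$ on prompt $i$, independently over all pairs $(i,\ell)$, with probability
$$\rho_0=\min\Big\{1,\frac n{8N}\Big\},\qquad\rho_\ell=\frac{n\sqrt{V_\ell}}{8N\Sigma\,t_\ell}\quad(\ell\ge1).$$
These are at most one because $t_\ell\ge n/(8N)$ for $\ell\ge1$. Output the sum of $X^i_\ell/(N\rho_\ell)$ over the selected pairs. The procedure is preassigned, and its expected cost is $\sum_\ell4Nt_\ell\rho_\ell\le n$.

The level means sum to $2^ag\sum_{j<m}c_jq^j$, where $m>n/2$ is the largest $t_\ell$. By (5) with $L=0$, the squared bias is $\lesssim\Psi$. Level zero has variance $\lesssim\Psi$ by the calculation leading to (6), with $k=m=t_0$ and no correction term.

For $\ell\ge1$, Lemma 1 and Minkowski's inequality give
$$\mathbb E\|X_\ell\|^2\lesssim h(v)(t_\ell^{-1}+u)\,t_\ell^\alpha e^{-ut_\ell/2}\lesssim h(v)\,t_\ell^{\alpha-1}e^{-vt_\ell/2}.$$
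The total variance of these levels is therefore
$$\lesssim\frac\Sigma n\,\sup_v\sum_{\ell\ge1}\sqrt{V_\ell}\;\frac{h(v)}{h(1/t_\ell)}\,e^{-vt_\ell/2}. \tag{11}$$
Since $h(v)/h(1/t)\le1+vt$, the factor multiplying each $\sqrt{V_\ell}$ is bounded.

If $\alpha\ne1$, then $V_\ell$ consists of at most two geometric stretches, both with ratio different from one. Hence $\Sigma^2\lesssim\max_\ell V_\ell$, and (11) is $\lesssim\Psi$.

Finally, let $\alpha=1$. If $n\Delta^2\le1$, the output $0$ already has the required risk. Otherwise, levels with $t_\ell\le\Delta^{-2}$ contribute $O(1/\Delta)$ both to $\Sigma$ and to the sum in (11). The remaining levels have $\max\{\Delta^{-2},n/(8N)\}\le t_\ell\le n$, so there are $O(\Lambda)$ of them. On these levels $\sqrt{V_\ell}=1/\Delta$ and $h(v)/h(1/t_\ell)\le vt_\ell$. Since $\sum_\ell vt_\ell e^{-vt_\ell/2}=O(1)$, the sum in (11) is $O(1/\Delta)$, while $\Sigma\lesssim\Lambda/\Delta$. The variance is $\lesssim\Lambda/(n\Delta^2)$. ∎
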